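\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\wh}{\widehat}
\newcommand{\toP}{\overset{\mathbb{P}}{\to}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf A Short Proof of Consistency for the\\[2mm] Functional Dynamic Factor Model}

\vskip 8mm {\large\bf Abstract}
\end{center}

The dynamics of a series of curves are often carried by a few latent factors. Mart\'inez-Hern\'andez, Gonzalo and Gonz\'alez-Far\'ias recover these factors from the sum of the lagged covariance operators, composed with the inverse of the covariance operator. Their main result is the consistency of an estimator of this composition. Its proof quotes a theorem on long-run covariance estimation and leaves out the infinite-dimensional case. We give a complete proof, valid in any dimension, that consists of one moment inequality and one operator identity. It needs only second moments, and it uses no $m$-dependent approximation, no eigenvalue gaps and no convergence of eigenfunctions. The original statement does not say how fast the truncation level may grow. We give a sufficient condition and show that the statement is false without some restriction. We also prove consistency of the factor loading space.

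\medskip\noindent
{\bf Some key words:} Functional dynamic factor model; Functional linear process; Long-run covariance operator; Spectral truncation.

\smallskip\noindent
{\bf Short title:} A Short Proof of Consistency

\section{Introduction}

Many time series in economics and finance consist of one curve per period. A functional dynamic factor (FDF) model writes each curve as a combination of $K$ fixed loading curves, with time-dependent coefficients, plus white noise. The noise does not contribute to the covariances at nonzero lags, so these covariances carry information about the loadings. \citet{MGG}, henceforth MGG, use this fact through the operator $\Lambda=(\Gamma-\Gamma_0)\Gamma_0^{-1}$, where $\Gamma$ is the long-run covariance operator and $\Gamma_0$ is the covariance operator. Their estimator $\wh\Lambda$ combines a lag window with the inverse of the sample covariance on its first $p$ eigenfunctions. Their main result (MGG, Proposition 4.1) is that $\wh\Lambda$ is consistent in Hilbert--Schmidt norm. From it they deduce consistency of the loading space (MGG, Corollary 4.2).

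The existing route to this result has two substantial parts. The first is the theorem of \citet{HKR} on the estimation of $\Gamma$, which MGG quote and which rests on approximation by $m$-dependent sequences. The second is the control of the truncated inverse. MGG treat only the case of a bounded inverse, and for infinite dimension they point to the method of \citet[Section 8.3]{Bosq}. That method compares sample and population eigenfunctions one at a time, and so it involves the gaps between eigenvalues. \citet{HK} relaxed its conditions for regression operators. Their consistency theorem for the operator still uses a four-term eigenfunction expansion, distinct eigenvalues and fourth moments. MGG assume neither of the last two.

In this paper, we replace both parts with short direct arguments. For the first, we expand the lag-window estimator in the innovations: the diagonal terms form i.i.d.\ sums, and the other terms form two orthogonal families. For the second, we substitute $\Gamma-\Gamma_0=\Lambda\Gamma_0$ in the error, so that the sample inverse is never compared with a population inverse. Apart from elementary Hilbert space theory, the only result we quote is Weyl's inequality.

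Both devices have precedents. The separation of diagonal and off-diagonal products of innovations is classical for scalar linear processes \citep[see][]{PS}, and \citet{Jansson} studied lag-window estimators for vector linear processes. The error decomposition is the usual one in regularization theory \citep{EHN}; \citet{MMS} developed that theory for regression between Hilbert spaces. Our bound on the discarded eigendirections inserts a ridge term, as \citet{RCR} did for independent bounded data. Our contribution is to show that these devices give the whole theorem, under weaker dependence assumptions than those of MGG.

Section \ref{Pre} fixes the notation, and Section \ref{Meth} recalls the model and the estimators. In Section \ref{Prop}, we state the results, compare them with the original statements, and give examples that explain the hypotheses. Section \ref{Disc} contains a discussion. All proofs are in the Appendix.

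\section{Preliminaries}\label{Pre}

Let $\HH$ be a closed subspace of $L^2([0,1])$, of dimension $d\le\infty$. For vectors $x$ and $y$, let $x\otimes y$ be the operator $z\mapsto\langle x,z\rangle y$, so that $(Ax)\otimes(By)=B(x\otimes y)A^*$. We write $\|\cdot\|$ for the norm of a vector and for the operator norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. An operator is Hilbert--Schmidt exactly when it has a square integrable kernel, and then $\|\cdot\|_2$ is the $L^2$ norm of that kernel. These operators form a Hilbert space, in which
\[
\langle x\otimes y,\,x'\otimes y'\rangle_2=\langle x,x'\rangle\langle y,y'\rangle,
\qquad \|ATB\|_2\le\|A\|\,\|T\|_2\,\|B\|.
\]

Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of a compact operator $A$. If $A$ is self-adjoint, they are the absolute values of its eigenvalues. Weyl's inequality \citep[Chapter II]{GK} states that, for compact $A$ and $B$ and all $j$,
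\begin{equation}\label{Weyl}
|s_j(A)-s_j(B)|\le\|A-B\|.
\end{equation}

Let $\{X_n\}$ be a centered stationary series in $\HH$ with $\E\|X_0\|^2<\infty$. We set
\[
\Gamma_h=\E(X_0\otimes X_h),\qquad \Gamma=\sum_{h\in\mathbb Z}\Gamma_h,\qquad C=\Gamma-\Gamma_0 .
\]
The series converges absolutely under Assumption \ref{Lin} below, and $C$ is self-adjoint. Like MGG, we take $\ker\Gamma_0=\{0\}$. This loses nothing, because the data lie in $(\ker\Gamma_0)^\perp$ almost surely and we may take this space as $\HH$. Thus, $\HH$ has an orthonormal basis $\{v_j\}$ with $\Gamma_0v_j=\lambda_jv_j$ and $\lambda_1\ge\lambda_2\ge\cdots>0$. If $d=\infty$, then $\lambda_j\to0$. If $d<\infty$, eigenvalues with index $d+1$ are defined to be zero.

\section{Methodology}\label{Meth}

The model and the estimators in this section are those of MGG.

\subsection{\textit{Model setting}}

The stationary FDF model is
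\begin{equation}\label{Model}
X_n=\sum_{k=1}^K\beta_{n,k}F_k+\varepsilon_n .
\end{equation}
Here $F_1,\ldots,F_K$ are orthonormal curves, $\{\beta_{n,k}\}$ are scalar series, and $\{\varepsilon_n\}$ is a centered i.i.d.\ sequence that is uncorrelated with the factors at all lags. Let $\Pi$ be the orthogonal projector onto the loading space $\HH_F=\mathrm{span}\{F_1,\ldots,F_K\}$. For $h\ne0$, we have $\Gamma_h=\sum_{k,l}\mathrm{Cov}(\beta_{0,k},\beta_{h,l})F_k\otimes F_l$, and hence $C=\Pi C\Pi$.

The operator $\Lambda=C\Gamma_0^{-1}$ is defined on the range of $\Gamma_0$, which is dense. It has a square integrable kernel $g$ exactly when it extends to a Hilbert--Schmidt operator on $\HH$. The extension, also denoted by $\Lambda$, satisfies
\begin{equation}\label{Normal}
\Lambda\Gamma_0=C.
\end{equation}

\subsection{\textit{Estimators}}

Given $X_1,\ldots,X_N$ and a finitely supported weight $w:\mathbb Z\to\mathbb R$, let
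\[
S(w)=\frac1N\sum_{m,n=1}^N w(n-m)\,X_m\otimes X_n .
\]
The weight $w(h)=\mathbf 1(h=0)$ gives the sample covariance operator $\wh\Gamma_0$. The lag-window estimator of $C$ is
\[
\wh C=S(w_N),\qquad w_N(h)=\chi(h/b)\,\mathbf 1(0<|h|\le b),
\]
where $\chi$ is continuous and symmetric, $\chi(0)=1$, and $b=b(N)$ is a sequence of numbers with $b\to\infty$ and $b/N\to0$. The Bartlett window $\chi(u)=1-|u|$, $|u|\le 1$, is the main example.

Let $\wh\lambda_1\ge\wh\lambda_2\ge\cdots$ be the eigenvalues of $\wh\Gamma_0$, with orthonormal eigenfunctions $\wh v_j$. For a truncation level $p\le d$, define
\[
\wh R=\sum_{j=1}^p\wh\lambda_j^{-1}\,\wh v_j\otimes\wh v_j,\qquad \wh\Lambda=\wh C\wh R,
\]
omitting any term with $\wh\lambda_j=0$. Let $\wh g$ be the kernel of $\wh\Lambda$. When $d<\infty$, the limit $p\to\infty$ is understood as $p\to d$.

Finally, $\wh\HH_F$ is the span of the eigenfunctions of $\wh\Lambda$ for the $K$ eigenvalues of largest absolute value, counted with multiplicity, and $\wh\Pi$ is the orthogonal projector onto $\wh\HH_F$.

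\section{Estimation properties}\label{Prop}

We use a single assumption on the dependence over time.

\begin{assumption}\label{Lin}
We have $X_n=\sum_{j\ge0}\Psi_j\eta_{n-j}$, where $\{\eta_n\}$ is a centered i.i.d.\ sequence in a separable Hilbert space, the $\Psi_j$ are bounded operators from that space to $\HH$, and
\[
\sigma^2:=\E\|\eta_0\|^2<\infty,\qquad \psi:=\sum_{j\ge0}\|\Psi_j\|<\infty .
\]
\end{assumption}

This is implied by Assumption 3 of MGG, which asks for a linear representation with $\sum_j j\|\Psi_j\|<\infty$. We measure the error of the two covariance estimators by
\[
\delta_N=\|\wh C-C\|_2+\|\wh\Gamma_0-\Gamma_0\|_2 .
\]

\begin{proposition}\label{Main}
Under Assumption \ref{Lin}, $\E\delta_N\to0$. If $\Lambda$ has a square integrable kernel $g$, then
\[
\int\!\!\int\{\wh g(s,t)-g(s,t)\}^2\,\mathrm ds\,\mathrm dt=\|\wh\Lambda-\Lambda\|_2^2\toP0
\qquad\text{as $N\to\infty$ and $p\to\infty$,}
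\]
in both of the following senses.
\begin{enumerate}
\item[(i)] Successively: $\lim_{p\to\infty}\limsup_{N\to\infty}\mathbb P(\|\wh\Lambda-\Lambda\|_2>a)=0$ for every $a>0$.
\item[(ii)] Jointly: along every sequence $p=p(N)\toP\infty$, possibly chosen from the data, such that
\begin{equation}\label{Growth}
\delta_N/\lambda_p\toP0 .
\end{equation}
\end{enumerate}
\end{proposition}

Proof: See Appendix.

\medskip
Proposition \ref{Main} is Proposition 4.1 of MGG with the double limit made explicit, and without their Assumptions 1, 2 and 4. The existence of $g$ is part of their statement. Its square integrability is assumed in their Appendix and is also forced by the conclusion, since $\wh g$ is square integrable.

If $\Gamma_0^{-1}$ is bounded, which is the case treated in their proof, then \eqref{Growth} holds automatically. In infinite dimension, it holds whenever $p$ grows slowly enough, for instance whenever $\lambda_p\ge(\E\delta_N)^{1/2}$. Example \ref{Ex1} shows that the joint limit is false if $p$ is left unrestricted.

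\begin{remark}\label{Rate}
Suppose that $\chi$ is the Bartlett window, $\sum_j j\|\Psi_j\|<\infty$ and $\E\|\eta_0\|^4<\infty$. Then $\E\delta_N=O\{(b/N)^{1/2}+1/b\}$ (see Appendix). For $b$ of order $N^{1/3}$, condition \eqref{Growth} therefore holds if $N^{1/3}\lambda_p\toP\infty$. By \eqref{Weyl}, one valid rule is to retain all eigenvalues $\wh\lambda_j\ge N^{-1/4}$.
\end{remark}

We now turn to the loading space. For this result, $\Lambda$ need not have a kernel or even be bounded.

\begin{proposition}\label{Space}
Let $\{X_n\}$ follow model \eqref{Model} with $K$ known, let Assumption \ref{Lin} hold, and let $C$ have rank $K$. Then $\|\wh\Pi-\Pi\|_2\toP0$ in both senses of Proposition \ref{Main}. If $C$ is positive semidefinite, the same holds when the eigenvalues of $\wh\Lambda$ are ordered by their signed values.
\end{proposition}

Proof: See Appendix.

\medskip
This corresponds to Corollary 4.2 of MGG. The rank condition is absent from their statement, but their proof takes $\Lambda$ to have $K$ distinct positive eigenvalues. When $\Gamma_0^{-1}$ is bounded, $\Lambda$ is similar to $\Gamma_0^{-1/2}C\Gamma_0^{-1/2}$, so this forces $C$ to be positive semidefinite of rank $K$. Example \ref{Ex2} shows that the rank condition cannot simply be deleted.

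\begin{example}[The growth of $p$ must be restricted]\label{Ex1}
Let $\{e_j\}$ be an orthonormal basis of $L^2([0,1])$, let $\xi_{n,j}$ be independent standard normal variables, and set
\begin{equation}\label{Counter}
X_n=(\xi_{n,1}+\xi_{n-1,1})\,e_1+\sum_{j\ge2}j^{-1}\xi_{n,j}\,e_j .
\end{equation}
This moving average follows model \eqref{Model} with $K=1$, satisfies Assumptions 1--4 of MGG, and has $\Lambda=e_1\otimes e_1$. Take $p=N$. Almost surely, $X_1,\ldots,X_N$ are linearly independent. Comparing coefficients in $\wh\Gamma_0\wh RX_l=X_l$ then gives $N^{-1}\langle X_m,\wh RX_l\rangle=\mathbf 1(m=l)$, and so $\wh\Lambda X_l=\sum_{n=1}^Nw_N(n-l)X_n$. Since $\wh\Lambda$ vanishes on the orthogonal complement of the data, for $b\ge1$ we obtain
\[
\|\wh\Lambda\|_2^2\ge\mathrm{tr}(\wh\Lambda^2)=\sum_{l,n=1}^Nw_N(n-l)^2\ge2(N-1)\chi(1/b)^2\to\infty .
\]
\end{example}

\begin{example}[The loading space must be identified]\label{Ex2}
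The series \eqref{Counter} also follows model \eqref{Model} with $K=2$ and $F_1=e_1$, for either of the choices $F_2=e_2$ and $F_2=e_3$. Both descriptions satisfy Assumptions 1--4 of MGG, but their loading spaces differ. Thus, no estimator is consistent for both. The same happens if we keep only $j\le3$ in \eqref{Counter}, in which case $d=3$ and $\Gamma_0^{-1}$ is bounded.
\end{example}

\section{Discussion}\label{Disc}

We have reduced the consistency of $\wh\Lambda$ to the moment inequality \eqref{Moment} and the identity \eqref{Identity} of the Appendix. The inequality handles $\wh C$ and $\wh\Gamma_0$ together. Second moments suffice for it because a product of two distinct innovations is already square integrable. The identity handles finite and infinite dimension together. Eigenvalue gaps play no role in it because we only need the discarded directions to have small variance, and we do not need to know which directions they are.

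Condition \eqref{Growth} is sufficient, and we do not claim that it is sharp. Our moment inequality uses linearity, which MGG assume, so it does not replace the theorem of \citet{HKR} for nonlinear series. We have not examined the separate results of MGG on the identification of $I(1)$ factors.

\section*{Appendix A. Proofs}

\noindent\textbf{Proof of Proposition \ref{Main}:}

\smallskip\noindent
\emph{Step 1: the covariance estimators.} Let $\Sigma=\E(\eta_0\otimes\eta_0)$ and
\[
\rho_N=\frac1N\max_{n\le N}\,\E\Big\|\sum_{i=1}^n(\eta_i\otimes\eta_i-\Sigma)\Big\|_2 .
\]
Splitting $\eta_i\otimes\eta_i$ according to whether $\|\eta_i\|^2\le N^{1/4}$, and centering both parts, gives $\rho_N\le N^{-1/4}+2\,\E\{\|\eta_0\|^2\mathbf 1(\|\eta_0\|^2>N^{1/4})\}\to0$. We claim that, for every weight $w$,
\begin{equation}\label{Moment}
\E\|S(w)-\E S(w)\|_2\le\psi^2\Big[\rho_N\max_h|w(h)|+2\sigma^2\Big\{\frac1N\sum_hw(h)^2\Big\}^{1/2}\Big].
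\end{equation}
By Assumption \ref{Lin},
\[
S(w)=\sum_{j,k\ge0}\Psi_kS_{jk}\Psi_j^*,\qquad
S_{jk}=\frac1N\sum_{m,n=1}^Nw(n-m)\,\eta_{m-j}\otimes\eta_{n-k},
\]
where the series converges absolutely in mean. It therefore suffices to bound each $\E\|S_{jk}-\E S_{jk}\|_2$ by the bracket in \eqref{Moment}. We sort the products $\eta_i\otimes\eta_l$ in $S_{jk}$ into three groups: $i=l$, $i<l$ and $i>l$.

The first group has at most $N$ terms, each with coefficient $w(k-j)/N$. After centering, it contributes at most $\rho_N|w(k-j)|$. The products in the second group are centered and satisfy $\E\|\eta_i\otimes\eta_l\|_2^2=\sigma^4$. They are also orthogonal: for two different pairs $i<l$ and $i'<l'$, some index occurs exactly once, so $\E(\langle\eta_i,\eta_{i'}\rangle\langle\eta_l,\eta_{l'}\rangle)=0$. Hence, the sum over this group has mean square at most
\[
\frac{\sigma^4}{N^2}\sum_{m,n=1}^Nw(n-m)^2\le\frac{\sigma^4}N\sum_hw(h)^2 .
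\]
The same holds for the third group, which proves \eqref{Moment}.

We apply \eqref{Moment} to $\wh\Gamma_0$, which is unbiased, and to $\wh C$. The weights $w_N$ are uniformly bounded and have at most $2b$ nonzero values. Also, $\E\wh C=\sum_hw_N(h)(1-|h|/N)\Gamma_h$ once $b<N$. Thus,
\begin{equation}\label{Delta}
\E\delta_N\le O\{\rho_N+(b/N)^{1/2}\}+\sum_{h\ne0}\big|1-w_N(h)(1-|h|/N)\big|\,\|\Gamma_h\|_2 .
\end{equation}
Since $\Gamma_h=\sum_{k-j=h}\Psi_k\Sigma\Psi_j^*$, we have $\sum_h\|\Gamma_h\|_2\le\sigma^2\psi^2$. Since $w_N(h)\to1$ for each $h\ne0$, dominated convergence gives $\E\delta_N\to0$.

\smallskip\noindent
\emph{Step 2: the truncated inverse.} This step is deterministic. Suppose that $\delta_N\le\lambda_p/2$. By \eqref{Weyl}, $\wh\lambda_p\ge\lambda_p/2$, so $\|\wh R\|\le2/\lambda_p$. Let $Q=I-\wh\Gamma_0\wh R$, which is the orthogonal projector onto $\{\wh v_1,\ldots,\wh v_p\}^\perp$. By \eqref{Normal},
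\begin{equation}\label{Identity}
\wh\Lambda-\Lambda=\big\{(\wh C-C)-\Lambda(\wh\Gamma_0-\Gamma_0)\big\}\wh R-\Lambda Q .
\end{equation}
To bound the last term, put $x=\lambda_{p+1}+2\delta_N$. Using \eqref{Weyl} again,
\[
\|\Gamma_0Q\|\le\|\wh\Gamma_0Q\|+\delta_N=\wh\lambda_{p+1}+\delta_N\le x .
\]
Let $T$ be any Hilbert--Schmidt operator. Writing $TQ=T(\Gamma_0+xI)^{-1}(\Gamma_0Q+xQ)$, we obtain
\begin{equation}\label{Bias}
\|TQ\|_2\le2x\,\|T(\Gamma_0+xI)^{-1}\|_2
=2\Big\{\sum_j\Big(\frac{x}{\lambda_j+x}\Big)^2\|Tv_j\|^2\Big\}^{1/2}=:\omega_T(x).
\end{equation}
If $x=0$, then $Q=0$ and $\|TQ\|_2\le\omega_T(0)=0$ holds trivially. The function $\omega_T$ is nonrandom. It is continuous on $[0,\infty)$ by dominated convergence, because $\sum_j\|Tv_j\|^2<\infty$. From \eqref{Identity} and \eqref{Bias},
\begin{equation}\label{Final}
\|\wh\Lambda-\Lambda\|_2\le2(1+\|\Lambda\|)\,\frac{\delta_N}{\lambda_p}+\omega_\Lambda(\lambda_{p+1}+2\delta_N)
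\qquad\text{whenever }\delta_N\le\lambda_p/2 .
\end{equation}

For fixed $p$, Step 1 shows that $\mathbb P(\delta_N\le\lambda_p/2)\to1$ and that the bound in \eqref{Final} converges in probability to $\omega_\Lambda(\lambda_{p+1})$. This tends to zero as $p\to\infty$, which proves (i). Under the conditions of (ii), $\delta_N/\lambda_p$ and $\lambda_{p+1}+2\delta_N$ both tend to zero in probability, so \eqref{Final} proves (ii) as well.
\hfill$\Box$

\bigskip
\noindent\textbf{Derivation of the rate in Remark \ref{Rate}:} With four moments, $\rho_N\le(\E\|\eta_0\|^4/N)^{1/2}$. For the Bartlett window and $b<N$, the coefficient of $\|\Gamma_h\|_2$ in \eqref{Delta} is at most $2|h|/b$. Finally, $\sum_h|h|\,\|\Gamma_h\|_2\le\sigma^2\sum_{j,k}(j+k)\|\Psi_j\|\,\|\Psi_k\|<\infty$.
\hfill$\Box$

\bigskip
\noindent\textbf{Proof of Proposition \ref{Space}:} We pass to a self-adjoint operator and then bound a residual, in the spirit of \citet{DK}. Let $c=s_K(C)/(4\lambda_1)>0$ and $\tau=2\delta_N/\lambda_p$. We work on the event
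\[
\tau<\min(1,c),\qquad\|\Pi Q\|\le1/2 .
\]
Its probability tends to one in both senses, by Step 1 and by \eqref{Bias} with $T=\Pi$; neither of these used $\Lambda$. On this event, $\delta_N\|\wh R\|\le\tau$ and $\wh\lambda_1\le3\lambda_1/2$.

Consider the self-adjoint operators $A=\wh R^{1/2}\wh C\wh R^{1/2}$ and $A_0=\wh R^{1/2}C\wh R^{1/2}$. For $f\in\HH_F$, we have $\|Qf\|\le\|f\|/2$, and so
\[
\|\wh R^{1/2}f\|^2\ge\|(I-Q)f\|^2/\wh\lambda_1\ge\|f\|^2/(2\lambda_1).
\]
Let $B:\HH_F\to\HH$ be the restriction of $\wh R^{1/2}$. Then $A_0=B\,(C|_{\HH_F})\,B^*$ has rank $K$, and $s_K(A_0)\ge s_K(B)^2s_K(C)\ge2c$. Since $\|A-A_0\|\le\tau<c$, inequality \eqref{Weyl} shows that exactly $K$ eigenvalues of $A$ exceed $c$ in absolute value. If $C$ is positive semidefinite, then $A\ge-\tau I$, so these $K$ eigenvalues are positive and the two orderings select the same ones. Let $U$ be the span of their eigenfunctions.

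For $\alpha\ne0$, the operator $\wh C\wh R^{1/2}$ maps $\ker(A-\alpha I)$ bijectively onto $\ker(\wh\Lambda-\alpha I)$, with inverse $\alpha^{-1}\wh R^{1/2}$. Therefore, $\wh\HH_F=\wh C\wh R^{1/2}U$, and this space has dimension $K$. Take $\zeta=\wh C\wh R^{1/2}u$ with $u\in U$. Then $c\|u\|\le\|Au\|=\|\wh R^{1/2}\zeta\|$. As $(I-\Pi)C=0$, we get
\[
\|(I-\Pi)\zeta\|=\|(I-\Pi)(\wh C-C)\wh R^{1/2}u\|
\le\delta_N\|\wh R\|^{1/2}\|u\|\le\frac{\tau}{c}\,\|\zeta\| .
\]
Both projectors have rank $K$, and hence
\[
\|\wh\Pi-\Pi\|_2^2=2K-2\,\mathrm{tr}(\Pi\wh\Pi)=2\|(I-\Pi)\wh\Pi\|_2^2\le2K\tau^2/c^2 .
\]
The result follows because $\tau\toP0$, both for fixed $p$ and under \eqref{Growth}.
\hfill$\Box$

\end{document}
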